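# LOBPCG: Acceleration from a random start in spiked models of PCA and clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze LOBPCG, a standard eigensolver for principal component analysis and spectral clustering, in its basic form: one vector, no preconditioner and no restarts. The method has long been expected to be as fast as the Lanczos method, but its published rates are local and are not accelerated. We prove that from a random start it reaches any fixed accuracy within $O(\log\log n)$ iterations of the Lanczos method on a broad class of spiked $n\times n$ matrices. Both methods need $\Theta(\log n)$ iterations, so LOBPCG is an optimal Krylov method for these problems, including the leading constant. The class contains the spiked Wigner model, the spiked covariance model and the signed stochastic block model. We also prove that on every symmetric matrix, LOBPCG reaches accuracy $\epsilon$ from a random start in $O(\epsilon^{-1}\log n)$ iterations. Both results follow from a Lyapunov function built from the resolvent.

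## 1 Introduction

Many tasks in unsupervised learning reduce to computing an extreme eigenvector of a large symmetric matrix. When the relative spectral gap is $\gamma$, the power method needs about $\gamma^{-1}\log n$ matrix-vector products from a random start. The Lanczos method needs about $\gamma^{-1/2}\log n$, but it works with a basis that grows at each step. Momentum methods attain the faster rate with constant memory, provided their parameters are tuned to the spectrum.

Knyazev's locally optimal block preconditioned conjugate gradient method (LOBPCG) [11] needs neither a growing basis nor tuning. Each step optimizes the Rayleigh quotient over the current iterate, the previous iterate and the gradient. The method is available in SciPy, scikit-learn and PyTorch.

Whether LOBPCG is accelerated is a long-standing question [10, 11], which recent papers describe as unresolved [1, 19]. A random start makes the question harder. The known estimates do not bound the time needed to pass the saddle points of the Rayleigh quotient, and in high dimension this is where the iteration spends most of its time.

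**Contributions.** We answer the question for the standard statistical models of PCA and clustering.

- We prove that unmodified single-vector LOBPCG, started at random, matches the Lanczos iteration count on spiked models up to an additive $O(\log\log n)$ (Theorem 1). To our knowledge, this is the first accelerated guarantee for the unmodified method from a random start.
- We obtain this from a deterministic, non-asymptotic bound (Theorem 2). Its only structural assumption is that the bulk of the spectrum has no large holes.
- We prove a global, gap-free convergence rate for every symmetric matrix (Theorem 3).

**Paper outline.** Section 2 reviews earlier work. Section 3 writes LOBPCG as a three-term recurrence. Section 4 introduces spiked models and states the accelerated bounds, and Section 5 treats arbitrary matrices. Section 6 discusses the limits of the results. The proofs are in the appendix.

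**Notation.** Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\|\cdot\|$ is the Euclidean norm. The Rayleigh quotient of $A$ is $\rho(x)=x^TAx/x^Tx$. For a unit starting vector $x_0$ and a set $I\subset\mathbb R$, we write $\omega(I)$ for the squared norm of the projection of $x_0$ onto the eigenvectors of $A$ with eigenvalues in $I$. The letter $C$ denotes an absolute constant that may change between lines. For $0<\gamma<1$, let

$$g(\gamma)=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\ \ge\ 2\sqrt\gamma .$$

## 2 Related literature

Knyazev [10] conjectured that conjugate gradient methods for the Rayleigh quotient behave near the solution like the linear conjugate gradient method, and probably like the Lanczos method. The expected square-root rate of LOBPCG is stated in [11, (5.5)].

The basic rigorous guarantee compares one step of LOBPCG with one step of gradient descent [11, 12]. It gives a contraction while the Rayleigh quotient lies between two consecutive eigenvalues, but does not say when an eigenvalue is passed. Ovtchinnikov [14], Benner and Liang [2], and Shen and Liang [20] obtain finer local estimates. To our knowledge, none of these gives a square-root dependence on the gap for the basic method. Powell [17] showed that conjugate gradients can lose finite termination, even on a quadratic, if the initial direction is wrong. An initial nonlinear phase therefore cannot simply be ignored.

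**Provably accelerated eigensolvers** include the Lanczos method, analyzed from a random start by Kuczyński and Woźniakowski [13], and the power method with tuned momentum [22]. Shao, Chen and Bai [19] and Alimisis, Vary and Vandereycken [1] design Nesterov-type methods whose guarantees need a warm start and spectral information. Simchowitz, El Alaoui and Recht [21] show that $\Omega(\gamma^{-1/2}\log n)$ matrix-vector products are necessary on spiked Wigner matrices of large dimension. Iteration counts of other algorithms on random matrices are studied in [5, 15].

We use two classical ideas. Greenbaum [8] analyzed perturbed Lanczos recurrences through the spectrum of their tridiagonal coefficient matrix. Demko, Moss and Smith [6] turned such spectral information into decay of the inverse. The recurrence studied here is not a small perturbation of the Lanczos recurrence, so we locate its spectrum by exact monotonicity arguments.

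## 3 LOBPCG: a three-term recurrence formulation

Let $A$ be real symmetric and let $x_0$ be a unit vector. Put $\rho_k=\rho(x_k)$ and $r_k=(A-\rho_k)x_k$. The method computes

$$x_{k+1}\in\arg\min\{\rho(x):x\in S_k,\ \|x\|=1\},\qquad S_k=\operatorname{span}\{x_{k-1},x_k,r_k\}, \tag{3.1}$$

with $x_{-1}$ omitted. It stops, and the iterates remain fixed, if $r_k=0$. Each step costs one matrix-vector product.

Shifting $A$ or multiplying it by a positive number does not change the iterates. We call $A$ *normalized* if its extreme eigenvalues are $0$ and $1$. Maximizing the Rayleigh quotient of a data matrix $H$ is thus the same as running (3.1) on

$$A=\frac{\lambda_1(H)-H}{\lambda_1(H)-\lambda_n(H)}. \tag{3.2}$$

The algorithm does not need to know these eigenvalues.

The iterate $x_k$ lies in the Krylov space $\mathcal K_k=\{P(A)x_0:\deg P\le k\}$. The Lanczos method attains $\rho_k^{\rm Lan}=\min_{\mathcal K_k}\rho$. For normalized $A$, define

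$$T_\epsilon=\min\{k:\rho_k\le\epsilon\},\qquad T_\epsilon^{\rm Lan}=\min\{k:\rho_k^{\rm Lan}\le\epsilon\}.$$

Then $T_\epsilon^{\rm Lan}\le T_\epsilon$, and no Krylov method improves on $T_\epsilon^{\rm Lan}$.

To derive the recurrence, suppose $r_0,\dots,r_k\ne0$ and set

$$\Delta_k=\rho_k-\rho_{k+1}>0,\qquad c_k=x_k^Tx_{k+1},\qquad s_k=\sqrt{1-c_k^2},\qquad \nu_k=\frac{\Delta_k}{s_k^2}.$$

For $k\ge1$, set also $\chi_k=1+\Delta_k/\nu_{k-1}$. Optimality in (3.1) gives $r_{k+1}\perp S_k$, that is,

$$v^TAx_{k+1}=\rho_{k+1}v^Tx_{k+1}\qquad(v\in S_k). \tag{3.3}$$

Since $x_k$ minimizes $\rho$ on $\operatorname{span}\{x_{k-1},x_k\}$, the vector $x_{k+1}$ lies outside that span. Hence $x_{k-1},x_k,x_{k+1}$ is a basis of $S_k$. As $r_k\perp x_k$, there are scalars $a_k,b_k$, with $b_0=0$, such that

$$-r_k=a_k(x_{k+1}-c_kx_k)+b_k(x_{k-1}-c_{k-1}x_k). \tag{3.4}$$

The inner product of (3.4) with $r_k$ gives $\|r_k\|^2=a_kc_k\Delta_k$. Thus $c_k\ne0$, and we choose the sign of $x_{k+1}$ so that $c_k>0$.

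For $k\ge1$, both $x_{k-1}$ and $(A-\rho_k)x_{k-1}$ lie in $S_{k-1}$, so both are orthogonal to $r_k$. Write $G=x_{k-1}^Tx_{k+1}$. Their inner products with (3.4) give

$$a_k(G-c_kc_{k-1})+b_ks_{k-1}^2=0,\qquad a_k\Delta_kG=b_k\Delta_{k-1}.$$

Eliminating $G$ yields

$$a_k=\frac{\|r_k\|^2}{c_k\Delta_k}>0,\qquad b_k=\frac{c_{k-1}\|r_k\|^2}{\chi_k\Delta_{k-1}}>0. \tag{3.5}$$

Let $d_k=\rho_k+a_kc_k+b_kc_{k-1}$. Then $x_k=P_k(A)x_0$, where $P_0=1$ and

$$a_kP_{k+1}(\lambda)=(d_k-\lambda)P_k(\lambda)-b_kP_{k-1}(\lambda). \tag{3.6}$$

Let $J_k$ be the symmetric tridiagonal matrix with diagonal $d_0,\dots,d_k$ and off-diagonal entries $\sqrt{a_{j-1}b_j}$ for $1\le j\le k$. Expanding its determinant gives

$$P_{k+1}(\lambda)=\frac{\det(J_k-\lambda)}{a_0\cdots a_k}. \tag{3.7}$$

Finally, (3.5) implies

$$\frac{b_k}{a_{k-1}}=\zeta_k\frac{\|r_k\|^2}{\|r_{k-1}\|^2},\qquad \zeta_k:=\frac{c_{k-1}^2}{\chi_k}\in(0,1). \tag{3.8}$$

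The linear conjugate gradient method satisfies (3.8) with $\zeta_k=1$. The factor $\zeta_k$ therefore measures the momentum that LOBPCG loses at step $k$.

**Remark 1.** For a symmetric pencil $(M_1,M_2)$ with $M_2\succ0$, LOBPCG with preconditioner $M_2^{-1}$ is equivalent to (3.1) for $M_2^{-1/2}M_1M_2^{-1/2}$. Theorems 2 and 3 apply to this case as well.

## 4 Analysis of LOBPCG under spiked models

Section 4.1 defines the models, and Section 4.2 states the guarantees.

### 4.1 Spiked models

Fix numbers $\ell_-<\ell_+<\ell$, an integer $R\ge1$ and $\delta>0$. Fix also a probability measure $\sigma$ on $[\ell_-,\ell_+]$ with $\sigma(I)\ge\delta|I|^{1/\delta}$ for every subinterval $I$. A sequence of random symmetric $n\times n$ matrices $H$ is a *spiked model* if the following hold with probability $1-o(1)$.

- **(S1)** The eigenvalues $\lambda_1(H),\lambda_{R+1}(H),\lambda_n(H)$ are within $n^{-\delta}$ of $\ell,\ell_+,\ell_-$, respectively.
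- **(S2)** The fraction of eigenvalues in each interval $I$ is within $n^{-\delta}$ of $\sigma(I)$.

Its relative gap is $\gamma=(\ell-\ell_+)/(\ell-\ell_-)$. The top $R$ eigenvalues need not be separated from each other.

Appendix B verifies these conditions for three examples, in which $v$ is a deterministic unit vector.

1. **Spiked Wigner model.** Here $H=\theta vv^T+W$, where $\theta>1$ and $W$ is a GOE matrix with off-diagonal variance $1/n$. Then $g(\gamma)=\log\theta$.
2. **Spiked covariance model.** Here $H$ is the sample covariance of $\lfloor n/\phi\rfloor$ independent $\mathcal N(0,I+\theta vv^T)$ vectors, where $0<\phi<1$ and $\theta>\sqrt\phi$. Then $g(\gamma)=\log(\theta/\sqrt\phi)$.
3. **Signed stochastic block model** [4]. There are two equal clusters, and each pair of vertices is observed with a fixed probability $p>0$. An observed pair reports $+1$ within a cluster and $-1$ across clusters, and the report is wrong with probability $\eta$. Let $H$ be the signed adjacency matrix divided by $\sqrt{np}$, with $\theta=(1-2\eta)\sqrt{np}>1$ fixed. Then $g(\gamma)=\log\theta$.

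### 4.2 Theoretical results for LOBPCG

**Theorem 1.** *Let $H$ be a spiked model with relative gap $\gamma$, and define $A$ by (3.2). Let $x_0$ be uniform on the unit sphere and independent of $H$. For every fixed $\epsilon\in(0,\gamma/2)$, with probability $1-o(1)$,*

$$T_\epsilon=\frac{\log n}{2g(\gamma)}+O(\log\log n),\qquad T_\epsilon^{\rm Lan}=\frac{\log n}{2g(\gamma)}+O(\log\log n).$$

*The implied constants depend only on $\epsilon$ and the model parameters.*

For small $\gamma$, the leading term is about $\log n/(4\sqrt\gamma)$. The power method with the best fixed shift needs about $\log n/(4\gamma)$ iterations. In the spiked Wigner and signed block models, the leading term is exactly $\log n/(2\log\theta)$.

Randomness is used only to verify the hypothesis of the next theorem.

**Theorem 2.** *Let $A$ be normalized, and suppose $w=\omega(\{0\})>0$. For $\gamma\in(0,1)$, put*

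$$\bar w=\omega([0,\gamma)),\qquad T_*=\frac{\log(1/\bar w)}{2g(\gamma)},\qquad m=\lceil T_*\rceil+2.$$

*Assume that, for some $\beta>0$,*

$$\omega(I)\ge\beta\quad\text{for every closed interval }I\subset[\gamma,1]\text{ of length }\frac{1-\gamma}{4m^2}. \tag{4.1}$$

*Let $\Lambda=\log\dfrac{m\bar w}{\beta\gamma(1-\gamma)w}$. Then, for $0<\epsilon\le\gamma/2$,*

$$T_*-\frac{C\Lambda}{g(\gamma)}\ \le\ T_\epsilon^{\rm Lan}\ \le\ T_\epsilon\ \le\ T_*+\frac{C\Lambda}{\epsilon}.$$

**Proof sketch.** The component of $x_k$ in $\ker A$ has squared norm $wP_k(0)^2$, so we must show that $P_k(0)$ grows quickly.

We construct a Lyapunov function that bounds $P_k(t)^2$ from below whenever $t$ lies below the spectrum. It also bounds the total loss of momentum, through

$$\zeta_1\cdots\zeta_k\ge P_{k+1}(t)^{-4}.$$

We apply this to the compression of $A$ to a Krylov space, shortly before the Lanczos method detects an outlier. The point $t$ can then be placed at the edge of the bulk, where (4.1) gives $P_{k+1}(t)^2\le C/\beta$. Little momentum is therefore lost.

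The same function, together with a companion argument above the spectrum, confines the eigenvalues of $J_k$ to $[t,1]$. It follows that $P_k(0)$ grows at the Chebyshev rate. Applying the Lyapunov function to $A$ itself bounds the number of remaining iterations. Appendix D gives the details.

**Remark 2.** Suppose $A$ has no eigenvalue in $(0,\gamma)$, as for a single spike. The standard estimates $\Delta_k\ge\|r_k\|^2\ge\rho_k(\gamma-\rho_k)$ give $\rho_{k+1}\le(1-\gamma/2)\rho_k$ once $\rho_k\le\gamma/2$. The leading term in Theorem 1 is then unchanged for every accuracy $\epsilon=n^{-o(1)}$ below $\gamma/2$.

## 5 Theoretical analysis of LOBPCG for arbitrary matrices

Each LOBPCG step lowers the Rayleigh quotient at least as much as a gradient step from the same point. This does not compare the two trajectories, because a lower Rayleigh quotient can come with a smaller component along the desired eigenvector. The next theorem controls that component.

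**Theorem 3.** *Let $A$ be any normalized symmetric matrix. Let $w_k$ be the squared norm of the projection of $x_k$ onto $\ker A$, and assume $w_0>0$. Then, for all $k$,*

$$w_k\ge w_0\prod_{j=1}^k(1+\rho_j).$$

*Consequently, for every $\epsilon>0$,*

$$T_\epsilon\le\left\lceil\frac{\log(1/w_0)}{\log(1+\epsilon)}\right\rceil.$$

A uniform start has $w_0\ge n^{-2}$ with probability $1-O(n^{-1/2})$. Hence $T_\epsilon=O(\epsilon^{-1}\log n)$ without any gap assumption. This is the order of the classical guarantee for the power method [13]. The proof is in Appendix C.

## 6 Discussion and future directions

We showed that single-vector LOBPCG has a global convergence rate on every symmetric matrix, and that it is an optimal Krylov method on spiked models. The results assume exact arithmetic. They do not assert acceleration for every matrix, nor the asymptotic convergence factor proposed in [11] for general preconditioners and blocks.

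Natural next steps are: (i) reducing the overhead $\Lambda/\epsilon$, which dominates when the gap shrinks polynomially with $n$; (ii) comparing LOBPCG with the Lanczos method when the bulk has several components or outliers on both sides; and (iii) analyzing block LOBPCG on spiked models.

## A Useful polynomial inequalities

Write $\|P\|_\infty=\max_{[\gamma,1]}|P|$. For $\deg P\le k$, the inequalities of Markov and Chebyshev [18] state that

$$\|P'\|_\infty\le\frac{2k^2}{1-\gamma}\|P\|_\infty, \tag{A.1}$$

$$|P(\gamma-h)|\le\cosh\!\Big(k\operatorname{arccosh}\Big(1+\frac{2h}{1-\gamma}\Big)\Big)\|P\|_\infty\qquad(h\ge0).$$

Since $\cosh g(\gamma)=(1+\gamma)/(1-\gamma)$ and $\cosh 2x\ge1+2x^2$, the second inequality implies

$$|P(\lambda)|\le e^{g(\gamma)k}\|P\|_\infty\quad(0\le\lambda\le\gamma),\qquad |P(\gamma-h)|\le e^{2k\sqrt{h/(1-\gamma)}}\|P\|_\infty. \tag{A.2}$$

We also use the following form of the bound in [6]. If $J$ is symmetric and tridiagonal with spectrum in $[t,1]$, where $0<t<1$, then

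$$|(J^{-1})_{ij}|\le\frac2t\,e^{-g(t)|i-j|}. \tag{A.3}$$

To see this, take the scaled Chebyshev polynomial $Q$ of degree $k=|i-j|$ with $Q(0)=1$ and $|Q|\le2e^{-g(t)k}$ on $[t,1]$. The polynomial $(1-Q(\lambda))/\lambda$ has degree less than $k$, so $(J^{-1})_{ij}=(J^{-1}Q(J))_{ij}$.

## B Spiked models

We use the following weakened forms of published results. Each conclusion holds with probability $1-o(1)$, for a deterministic unit vector $v$.

**Wigner matrices** [7, 9]. Let $W$ be symmetric, with independent centered entries on and above the diagonal. Suppose they have variance $(1+\mathbf 1_{i=j})/n$, and that the variables $\sqrt nW_{ij}$ have uniformly subexponential tails. Then every $\lambda_i(W)$ is within $n^{-1/3}$ of the upper $i/n$-quantile of the semicircle law on $[-2,2]$. For fixed $\theta>1$, the largest eigenvalue of $W+\theta vv^T$ is within $n^{-1/3}$ of $\theta+1/\theta$.

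**Sample covariance matrices** [3, 16]. Fix $0<\phi<1$ and take $\lfloor n/\phi\rfloor$ Gaussian samples. For identity covariance, the same quantile estimate holds with the Marchenko–Pastur law on $[(1-\sqrt\phi)^2,(1+\sqrt\phi)^2]$. For covariance $I+\theta vv^T$ with fixed $\theta>\sqrt\phi$, the largest eigenvalue is within $n^{-1/3}$ of $(1+\theta)(1+\phi/\theta)$.

In both cases, the eigenvalues with and without the spike interlace. Both limiting densities are bounded, are positive in the interior, and vanish like a square root at the edges. Thus Examples 1 and 2 satisfy (S1) and (S2) with $R=1$ and small $\delta$. The stated values of $g(\gamma)$ follow from

$$\cosh g(\gamma)=\frac{2\ell-\ell_+-\ell_-}{\ell_+-\ell_-}.$$

In Example 3, let $v$ be the unit vector of cluster signs. As computed in [4], $\mathbb EH=\theta vv^T-(\theta/n)I$, and each off-diagonal entry has variance $(1-\theta^2/n)/n$. Rescale $H-\mathbb EH$ and add an independent Gaussian diagonal to obtain a Wigner matrix $W$. With probability $1-o(1)$, the matrix $H$ differs from $\theta vv^T+W$ by $O(\sqrt{\log n/n})$ in operator norm. Weyl's inequality then gives (S1) and (S2).

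## C Proof of Theorem 3

In Steps 1–3, $A$ is any symmetric matrix with spectrum in $[0,1]$. Every statement about step $k$ assumes $r_0,\dots,r_k\ne0$.

### C.1 Step 1: Geometry of one iteration

Let $V_k=\operatorname{span}\{x_k,x_{k+1}\}$ and $u_k=(x_k-c_kx_{k+1})/s_k$. By (3.3), the orthonormal basis $x_{k+1},u_k$ diagonalizes the compression of $A$ to $V_k$. Put $\mu_k=\rho(u_k)$. From $\rho_k=c_k^2\rho_{k+1}+s_k^2\mu_k$ we obtain

$$\mu_k-\rho_{k+1}=\nu_k,\qquad \mu_k-\rho_k=c_k^2\nu_k,\qquad \mu_{k-1}-\rho_{k+1}=\chi_k\nu_{k-1}. \tag{C.1}$$

Since $r_k\perp u_{k-1}$, equation (3.4) gives

$$a_k^2s_k^2=b_k^2s_{k-1}^2+\|r_k\|^2. \tag{C.2}$$

Define

$$\kappa_k=\frac{\|r_k\|^2}{a_k^2s_k^2}=\frac{c_k\nu_k}{a_k}\in(0,1].$$

Then $\kappa_0=1$ and $1-\kappa_k=b_k^2s_{k-1}^2/(a_k^2s_k^2)$.

**Lemma 1.** *For $k\ge1$, the following hold.*

1. $\kappa_kb_kc_{k-1}=(1-\kappa_k)(\mu_{k-1}-\rho_{k+1})$.
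2. $\kappa_k\ge\chi_k\nu_{k-1}$.
3. $(\kappa_k\|r_k\|^2)^{-1}\le\sum_{j=0}^k\|r_j\|^{-2}$.

*Proof.* By (C.2) and (3.5),

$$\frac{\kappa_kb_k}{1-\kappa_k}=\frac{\|r_k\|^2}{b_ks_{k-1}^2}=\frac{\chi_k\nu_{k-1}}{c_{k-1}}.$$

Together with (C.1), this is part 1.

For part 2, let $M$ be the compression of $A-\rho_{k+1}$ to $S_k$. Then $0\preceq M\preceq I$ and $Mx_{k+1}=0$. Put $u=u_{k-1}$ and $h=u^TMu=\chi_k\nu_{k-1}$. We have $u^TMx_k=0$, so $Mu\perp V_k$.

The vector $u$ is orthogonal to $x_k$. By (3.4), its squared inner product with the unit vector $(x_{k+1}-c_kx_k)/s_k$ is $1-\kappa_k$. Its distance from $V_k$ is therefore $\sqrt{\kappa_k}$. Hence

$$h\le\sqrt{\kappa_k}\,\|Mu\|\le\sqrt{\kappa_kh},$$

which gives $h\le\kappa_k$.

For part 3, let $N_k=(\kappa_k\|r_k\|^2)^{-1}=a_k^2s_k^2/\|r_k\|^4$. Equations (C.2) and (3.8) give $N_k=\zeta_k^2N_{k-1}+\|r_k\|^{-2}$. Now use $\zeta_k\le1$ and $N_0=\|r_0\|^{-2}$. ∎

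### C.2 Step 2: A resolvent identity

Fix $t$ such that $B=A-t$ is positive definite or negative definite. Write $y_k=P_k(t)$ and $\tau_k=\rho_k-t$, and define

$$q_k=y_{k+1}x_k-y_kx_{k+1}.$$

This has the form of the numerator in the classical Christoffel–Darboux formula. Its inner products with the two iterates are

$$z_k=q_k^Tx_{k+1}=c_ky_{k+1}-y_k,\qquad \tilde z_k=q_k^Tx_k=y_{k+1}-c_ky_k.$$

Set

$$E_k=\frac1{s_k^2}\Big(q_k^TB^{-1}q_k-\frac{z_k^2}{\tau_{k+1}}\Big),\qquad E_{-1}=0.$$

**Lemma 2.** *For $k\ge0$,*

$$y_{k+1}^2\le(\mu_k-t)E_k, \tag{C.3}$$

$$y_{k+1}^2-\tau_kE_k=y_k^2-(1-\kappa_k)\tau_kE_{k-1}+\frac{\nu_kz_k^2}{\tau_{k+1}}, \tag{C.4}$$

$$y_{k+1}^2-\tau_{k+1}E_k=y_k^2-(1-\kappa_k)\tau_{k+1}E_{k-1}+\frac{\nu_k\tilde z_k^2}{\tau_k}. \tag{C.5}$$

*Proof.* We have $q_k=z_kx_{k+1}+s_ky_{k+1}u_k$. If $B\succ0$, then

$$q_k^TB^{-1}q_k\ge\max_{v\in V_k}\,(2q_k^Tv-v^TBv)=\frac{z_k^2}{\tau_{k+1}}+\frac{s_k^2y_{k+1}^2}{\mu_k-t}.$$

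This gives (C.3). If $B\prec0$, the same argument for $-B$ reverses the inequality between the outer terms. Multiplying by $\mu_k-t<0$ again gives (C.3).

Applying (3.6) to both $x_k$ and $y_k$ gives

$$a_kq_k=b_kq_{k-1}+y_kBx_k. \tag{C.6}$$

The quadratic form $q\mapsto q^TB^{-1}q-(q^Tx_k)^2/\tau_k$ is unchanged when a multiple of $Bx_k$ is added to $q$. Its value at $q_{k-1}$ is $s_{k-1}^2E_{k-1}$. By (C.6), its value at $q_k$ is $s_k^2(1-\kappa_k)E_{k-1}$. Thus

$$s_k^2\big(E_k-(1-\kappa_k)E_{k-1}\big)=\frac{\tilde z_k^2}{\tau_k}-\frac{z_k^2}{\tau_{k+1}}.$$

Note that $\tilde z_k^2-z_k^2=s_k^2(y_{k+1}^2-y_k^2)$ and $\tau_k-\tau_{k+1}=s_k^2\nu_k$. Multiplying the last display by $\tau_k/s_k^2$ gives (C.4). Multiplying it by $\tau_{k+1}/s_k^2$ gives (C.5). ∎

### C.3 Step 3: The Lyapunov function

**Lemma 3.** *Let $t\le\lambda_{\min}(A)$ and $0\le K\le k$. Then*

1. $P_{k+1}(t)^2\ge\prod_{j=1}^{k+1}(1+\rho_j-t)$.
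2. $P_{k+1}(t)^2\ge\kappa_KP_K(t)^2\prod_{j=K+2}^{k+1}(1+\rho_j-t)$.
3. $\prod_{j=1}^k\zeta_j\ge P_{k+1}(t)^{-4}$.

*Proof.* By continuity we may assume $t<\lambda_{\min}(A)$. Define

$$L_k=y_{k+1}^2-\tau_{k+1}E_k,\qquad L_{-1}=1.$$

By (C.3) and (C.1),

$$E_k\ge0,\qquad L_k\le y_{k+1}^2,\qquad L_k\le\nu_kE_k\qquad(k\ge0). \tag{C.7}$$

For $k=0$, we have $\tilde z_0=\tau_0/a_0$ by (C.6), and $a_0=c_0\nu_0$. Since $\nu_0\le1$, equation (C.5) gives

$$L_0=1+\frac{\tau_0}{c_0^2\nu_0}\ge1+\tau_1.$$

For $k\ge1$, use (C.5), then (C.7), then Lemma 1(2):

$$L_k\ge L_{k-1}+(\Delta_k+\kappa_k\tau_{k+1})E_{k-1}\ge\Big(1+\frac{\Delta_k+\kappa_k\tau_{k+1}}{\nu_{k-1}}\Big)L_{k-1}\ge\chi_k(1+\tau_{k+1})L_{k-1}. \tag{C.8}$$

The last step uses $L_{k-1}>0$, which holds by induction. This proves part 1.

Next, (C.7) gives $\Delta_kE_k\ge s_k^2L_k$. The left side of (C.4) equals $L_k-\Delta_kE_k$, so it is at most $c_k^2L_k$. Therefore, for $k\ge0$,

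$$c_k^2L_k\ge\kappa_ky_k^2+(1-\kappa_k)L_{k-1}\ge\max\{\kappa_ky_k^2,\ L_{k-1}\}. \tag{C.9}$$

Part 2 follows from (C.9) at step $K$ and (C.8) at the later steps.

Finally, (C.8) gives $L_k\ge\prod_{j=1}^k\chi_j$, and (C.9) gives $L_k\ge\prod_{j=0}^kc_j^{-2}$. Multiplying these yields $\prod_{j=1}^k\zeta_j^{-1}\le L_k^2\le y_{k+1}^4$, which is part 3. ∎

### C.4 Step 4: Putting it together

For normalized $A$, we have $w_k=w_0P_k(0)^2$. Lemma 3(1) with $t=0$ gives the first claim of Theorem 3, up to and including any step at which the method stops.

If the method stops at $x_k$, then $x_k$ is an eigenvector with $w_k>0$. Hence $\rho_k=0$, and the claim persists afterwards.

If $k\ge1$ and $\rho_k>\epsilon$, then $1\ge w_k>w_0(1+\epsilon)^k$. This gives the bound on $T_\epsilon$ when $w_0<1$. When $w_0=1$, we have $\rho_0=0$. ∎

## D Proof of Theorem 2

Throughout this section, $A$ is normalized.

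### D.1 Step 1: Bounding the spectrum of $J_k$ from above

**Lemma 4.** *If $r_0,\dots,r_{k+1}\ne0$, then $J_k\preceq I$.*

*Proof.* By (3.7), it suffices to show that $P_{k+1}(t)\ne0$ for every $t>1$. Fix such a $t$ and use the notation of Section C.2. Now every $\tau_j$ is negative. For $j\le k$, define the affine function

$$f_j(\xi)=\tau_{j+1}\big(y_{j+1}^2-(\xi-t)E_j\big)-(\mu_j-\xi)\frac{y_{j+1}z_j}{c_j}.$$

By (C.3), $f_j(\mu_j)\ge0$. We claim that

$$f_0(\rho_0)=0,\qquad f_j(\rho_j)=(1-\kappa_j)f_{j-1}(\rho_{j+1})\quad(j\ge1). \tag{D.1}$$

Equations (C.1) and (C.4), with $z_j-c_jy_{j+1}=-y_j$, give

$$f_j(\rho_j)=\tau_{j+1}\big(y_j^2-(1-\kappa_j)\tau_jE_{j-1}\big)-\nu_jy_jz_j.$$

We have $z_j=c_j\tilde z_j-s_j^2y_j$, and (C.6) gives $a_j\tilde z_j=b_jz_{j-1}+\tau_jy_j$. Hence

$$\nu_jz_j=\kappa_j(b_jz_{j-1}+\tau_jy_j)-\Delta_jy_j.$$

Substituting this and using $\tau_{j+1}+\Delta_j=\tau_j$,

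$$f_j(\rho_j)=(1-\kappa_j)\tau_j\big(y_j^2-\tau_{j+1}E_{j-1}\big)-\kappa_jb_jy_jz_{j-1}.$$

This vanishes for $j=0$. For $j\ge1$, Lemma 1(1) turns it into (D.1).

We now show by induction that $f_j(\rho_j)\le0$. Suppose $f_{j-1}(\rho_{j-1})\le0$. Since $f_{j-1}(\mu_{j-1})\ge0$ and $\mu_{j-1}>\rho_{j-1}$, the affine function $f_{j-1}$ is nondecreasing. Thus $f_{j-1}(\rho_{j+1})\le0$, and (D.1) completes the induction.

Suppose $y_{k+1}=0$. Then $y_k\ne0$, since otherwise (3.6) run backwards would give $y_0=0$. As $x_{k+1}$ is not an eigenvector and $B\prec0$, the strict Cauchy–Schwarz inequality gives

$$E_k=\frac{y_k^2}{s_k^2}\Big(x_{k+1}^TB^{-1}x_{k+1}-\frac1{x_{k+1}^TBx_{k+1}}\Big)<0.$$

Then $f_k(\rho_k)=-\tau_k\tau_{k+1}E_k>0$, a contradiction. ∎

### D.2 Step 2: Growth at the Chebyshev rate

**Lemma 5.** *Let $K\ge1$, and suppose $r_0,\dots,r_{K+1}\ne0$ and $0<t\le\rho_{K+1}^{\rm Lan}$. Then*

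$$\kappa_KP_K(0)^2\ \ge\ \frac{t^2e^{2g(t)(K-1)}}{4\,P_{K+1}(t)^4\sum_{j=0}^K\|r_j\|^{-2}}.$$

*Proof.* Let $\hat A$ be the compression of $A$ to $\mathcal K_{K+1}$. Its spectrum lies in $[t,1]$. It acts as $A$ on $\mathcal K_K$ and has the same Rayleigh quotient on $\mathcal K_{K+1}$. Running (3.1) on $\hat A$ therefore produces the same $x_0,\dots,x_{K+1}$, the same $r_0,\dots,r_K$, and the same polynomials up to $P_{K+1}$.

Apply Lemma 3 to $\hat A$. Part 3 gives

$$\prod_{j=1}^K\zeta_j\ge P_{K+1}(t)^{-4}. \tag{D.2}$$

Part 1 shows that $P_{K+1}$ has no zero in $(-\infty,t]$. With (3.7) and Lemma 4, this places the spectrum of $J_K$ in $[t,1]$. The same holds for its principal submatrix $J_{K-1}$, and all entries of $J_K$ are at most $1$ in absolute value.

The off-diagonal corner entry of $J_{K-1}^{-1}$ (its only entry if $K=1$) has absolute value $\prod_{j=1}^{K-1}\sqrt{a_{j-1}b_j}\,/\det J_{K-1}$. By (A.3) and $a_{K-1}b_K\le1$,

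$$(\det J_{K-1})^2\ge\frac{t^2}{4}e^{2g(t)(K-1)}\prod_{j=1}^Ka_{j-1}b_j.$$

Equations (3.7) and (3.8) now give

$$P_K(0)^2\ge\frac{t^2}{4}e^{2g(t)(K-1)}\,\frac{\|r_K\|^2}{\|r_0\|^2}\prod_{j=1}^K\zeta_j.$$

Multiply by $\kappa_K$, and use (D.2), Lemma 1(3) and $\|r_0\|\le1$. ∎

### D.3 Step 3: Consequences of the bulk condition

Write $g=g(\gamma)$. The logarithms of $m$, $1/\beta$, $1/\gamma$, $1/(1-\gamma)$ and $\bar w/w$ all lie in $[0,\Lambda]$. Also $\Lambda\ge1$ and $g\le\log(4/(1-\gamma))\le C\Lambda$.

Let $\deg P\le m$. By (A.1), $|P|\ge\|P\|_\infty/2$ on a subinterval of $[\gamma,1]$ of length $(1-\gamma)/(4m^2)$ that contains a maximizer of $|P|$. Condition (4.1) therefore gives

$$\|P\|_\infty^2\le\frac4\beta\|P(A)x_0\|^2. \tag{D.3}$$

Set $t=\gamma-\gamma(1-\gamma)/m^2\ge3\gamma/4$. Let $K$ be the largest integer such that

$$\frac{4\bar w}{\beta}e^{2g(K+1)}\le\frac{1-\gamma}{m^2}. \tag{D.4}$$

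Then $K+1\le T_*$ and $K+2\le m$. By maximality,

$$2gK\ge\log(1/\bar w)-C\Lambda. \tag{D.5}$$

**Lemma 6.** *If $K\ge1$, then*

$$\rho_{K+1}^{\rm Lan}\ge t,\qquad P_{K+1}(t)^2\le\frac{4e^4}{\beta},\qquad \|r_k\|\ge\frac{\sqrt\beta\,(1-\gamma)}{64m^2}\quad(k\le K+1).$$

*Proof.* Let $x=P(A)x_0$ be a unit vector with $\deg P\le K+1$. By (A.2), (D.3) and (D.4),

$$\int_{[0,\gamma)}P^2\,d\omega\le\frac{1-\gamma}{m^2}\le\frac14. \tag{D.6}$$

Hence $\rho(x)\ge\gamma\big(1-(1-\gamma)/m^2\big)=t$, which is the first claim. In particular $\rho_{K+1}>0$. By Section C.4, the method has not stopped by step $K+1$.

The second inequality in (A.2) gives $|P_{K+1}(t)|\le e^2\|P_{K+1}\|_\infty$. With (D.3), this proves the second claim.

For the third claim, (D.6) implies $\|P_k\|_\infty\ge1/2$. By (A.1), $|P_k|\ge1/4$ on a subinterval of $[\gamma,1]$ of length $(1-\gamma)/(4m^2)$. Some point of this interval is at distance at least $(1-\gamma)/(8m^2)$ from $\rho_k$. Thus

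$$\|(\lambda-\rho_k)P_k\|_\infty\ge\frac{1-\gamma}{32m^2}.$$

Apply (D.3) to this polynomial, whose degree is at most $K+2\le m$. ∎

### D.4 Step 4: Putting it together

If $K\le0$, then (D.5) gives $\log(1/w)\le C\Lambda$. The lower bound in Theorem 2 is then trivial, and the upper bound follows from Theorem 3.

Assume $K\ge1$. Since $\rho_{K+1}^{\rm Lan}\ge t>\epsilon$, inequality (D.5) gives

$$T_\epsilon^{\rm Lan}>K\ge T_*-\frac{C\Lambda}{g}.$$

For the upper bound, note that $g'(x)=1/(\sqrt x\,(1-x))$. Therefore

$$g(\gamma)-g(t)\le\frac{\gamma-t}{\sqrt t\,(1-\gamma)}\le\frac2{m^2}.$$

Insert this and Lemma 6 into Lemma 5, and then use (D.5). This yields

$$\log\big(\kappa_KP_K(0)^2\big)\ge2gK-C\Lambda\ge\log(1/w)-C\Lambda.$$

Let $k\ge K$ and suppose $\rho_{k+1}>\epsilon$. The method has not stopped, so Lemma 3(2) applies to $A$ at the point $0$. It gives

$$1\ge wP_{k+1}(0)^2\ge w\,\kappa_KP_K(0)^2(1+\epsilon)^{k-K}\ge e^{-C\Lambda}(1+\epsilon)^{k-K}.$$

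Thus $k-K\le C\Lambda/\epsilon$. Since $K+1\le T_*$, we conclude that $T_\epsilon\le T_*+C\Lambda/\epsilon$. ∎

## E Proof of Theorem 1

Condition on a matrix $H$ satisfying (S1) and (S2). We apply Theorem 2 with

$$\gamma_n=\frac{\lambda_1(H)-\lambda_{R+1}(H)}{\lambda_1(H)-\lambda_n(H)}=\gamma+O(n^{-\delta}).$$

In an eigenbasis of $H$, write $x_0=Z/\|Z\|$ with $Z$ standard Gaussian. The weight $w$ involves at least one coordinate of $Z$, and $\bar w$ involves at most $R$. With probability $1-o(1)$, we have $n/2\le\|Z\|^2\le2n$ and

$$\frac1{n\log n}\le w\le\bar w\le\frac{\log n}{n}.$$

It follows that $m=O(\log n)$ and

$$T_*=\frac{\log n}{2g(\gamma)}+O(\log\log n).$$

Partition $[\gamma_n,1]$ into $\lceil\log^3n\rceil$ equal intervals. By (S1), (S2) and the lower bound on $\sigma$, each contains at least $n(\log n)^{-D}$ eigenvalues of $A$ for large $n$, where $D$ depends only on the model. Chebyshev's inequality for chi-squared variables and a union bound show that, with probability $1-o(1)$, each interval has $\omega$-measure at least $\frac14(\log n)^{-D}$.

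For large $n$, every subinterval of $[\gamma_n,1]$ of length $(1-\gamma_n)/(4m^2)$ contains one of these intervals. Hence (4.1) holds with $\beta=\frac14(\log n)^{-D}$, and $\Lambda=O(\log\log n)$. Since $\epsilon\le\gamma_n/2$ for large $n$, Theorem 2 gives both estimates of Theorem 1. ∎
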